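# A Short Proof of the Consistency of the Residual Semivariogram in Nonparametric Regression with Spatially Correlated Errors

Claude

*Autonomous unpublished manuscript*

**Summary.** Bandwidth selection for spatial data often relies on the binned semivariogram of the residuals from a local linear pilot fit. Francisco-Fernández and Opsomer (2003) stated a consistency theorem for this estimator and outlined a proof based on kernel expansions and a long enumeration of cases. We give a short, self-contained proof. It treats the bin as a graph on the locations, and controls the pilot fit by a bound on its leverages that holds for every design. We assume independent locations with a bounded density on a compact set, a continuous trend, isotropic short-range correlation, Gaussian-type fourth moments, and a nonnegative kernel that is positive at the origin. The bandwidth and the bin width shrink at the rates allowed in the original theorem, and the density of distances must be continuous and positive at the lag. In dimension two or more, no differentiability of the semivariogram is needed. In dimension one we assume equicontinuity at the lag, and we show that the theorem can fail without it.

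**Key words:** empirical semivariogram; local linear regression; leverage; short-range correlation; random design.

## 1. Introduction

When a smooth trend is fitted to spatial data, correlation among the errors can mislead the usual methods of bandwidth selection. A common remedy is to compute a pilot fit, estimate the semivariogram from its residuals, and adjust the selection criterion accordingly. For this to be justified, the residual semivariogram should be consistent.

In this article, we consider the consistency theorem of Francisco-Fernández and Opsomer (2003, Result 3), which is the principal theoretical result of that paper. We refer to the paper as FO. Its proof writes the semivariogram as a Nadaraya–Watson estimator and passes to planar polar coordinates. It then considers six patterns of coinciding indices and nine covariance terms, with the calculations omitted. The pilot fit is handled by the bias and variance expansions of Liu (2001). These are stated for a fixed interior point, although they are needed at all the observed locations.

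The proof given here uses no asymptotic expansion of the smoother, and it rests on two elementary facts. First, one exponential moment bound controls the row sums of three matrices: the correlation matrix, the adjacency matrix of the bin, and a matrix that governs the bias of the pilot fit. Second, the leverages of a local linear fit have a sum of at most a constant divided by the volume of the kernel window, wherever the observations lie. Boundary points and nearly singular local designs therefore need no separate treatment. The assumptions are listed in Section 2, and Section 3 identifies those that FO leave unstated.

Related estimators have been studied by several authors. Hall et al. (1994) and García-Soidán et al. (2004) consider kernel estimators of covariance functions and variograms. The closest later work known to us is Liu and Kong (2025), who smooth products of local linear residuals under the same fourth moment condition. They obtain rates of convergence at shrinking lags, for correlation functions that are rescalings of a fixed twice differentiable function. We have not examined the supplement containing their proofs. We know of no complete proof of the theorem of FO other than the one below.

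Several of our ingredients are familiar. The separation of the errors from the pilot fit follows FO. The leverage bound combines the trace identity for the hat matrix (Hoaglin and Welsch, 1978) with the covering argument used for local averages by Devroye and Wagner (1980) and Spiegelman and Sacks (1980). Bounding an expected leverage by exchangeability is a standard device; see Forster and Warmuth (2002). Our last step, an average over a sphere, exploits the rigidity of isotropic correlation functions that goes back to Schoenberg (1938). No result from these papers is needed in the proofs.

Section 2 introduces the model and the estimator. Section 3 states the results and compares them with the statement in FO, and Section 4 concludes. The proofs are in the Appendix.

## 2. The Model and the Estimator

### 2.1 *Local Linear Regression for Spatial Data*

Let $\boldsymbol X_1,\boldsymbol X_2,\ldots$ be independent locations with density $f$ on a compact set $\Omega\subset\mathbb R^D$, and let $\mathcal X$ denote this sequence. We observe
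$$Y_i=m(\boldsymbol X_i)+\varepsilon_i,\qquad i=1,\ldots,n.$$
Given $\mathcal X$, the errors have mean zero and covariances $\sigma^2\rho_{ij}$, where $\sigma^2>0$ and $\rho_{ij}=\rho_n(\boldsymbol X_i-\boldsymbol X_j)$. Here $\rho_n$ is a continuous isotropic correlation function on $\mathbb R^D$. We write $\rho_n(d)$ for its value at distance $d$, so that the semivariogram is $\gamma_n(d)=\sigma^2(1-\rho_n(d))$.

Let $K$ be a kernel, and let $\boldsymbol H$ be a nonrandom positive definite pilot bandwidth matrix with determinant $|\boldsymbol H|$. Put $K_{ij}=K(\boldsymbol H^{-1}(\boldsymbol X_j-\boldsymbol X_i))$. The pilot fit at $\boldsymbol X_i$ is $\widehat m_i=\varphi(\boldsymbol X_i)$, where the affine function $\varphi$ minimizes
$$\sum_{j=1}^nK_{ij}\{Y_j-\varphi(\boldsymbol X_j)\}^2. \tag{1}$$
The residuals are $\widehat\varepsilon_i=Y_i-\widehat m_i$.

Throughout, $C$ denotes a constant that does not depend on $n$ and may change from line to line. Our assumptions are the following.

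- *A*1. The function $m$ is continuous on $\Omega$, and $f$ is bounded.
- *A*2. The kernel $K$ is nonnegative, bounded, integrable and continuous at the origin, with $K(\boldsymbol 0)>0$.
- *A*3. As $n\to\infty$, $\boldsymbol H\to0$ and $n|\boldsymbol H|/\log n\to\infty$.
- *A*4. The correlation function satisfies $n\int|\rho_n(\boldsymbol u)|\,d\boldsymbol u\le C$.
- *A*5. The errors have finite fourth moments and, for all $i,j,k,l$,
$$\mathrm{Cov}(\varepsilon_i\varepsilon_j,\varepsilon_k\varepsilon_l\mid\mathcal X)=\sigma^4(\rho_{ik}\rho_{jl}+\rho_{il}\rho_{jk}).$$

Since $K_{ii}>0$, the value $\widehat m_i$ is unique even when the minimizer of (1) is not. It agrees with the usual matrix formula whenever that formula is defined.

### 2.2 *The Binned Semivariogram*

For a lag $d$ and a tolerance $0<t<d$, the bin is the set of ordered pairs
$$S=\{(i,j):d-t\le\|\boldsymbol X_i-\boldsymbol X_j\|<d+t\}.$$
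Let $N$ be the number of its elements. The estimators are
$$\widehat\gamma(d)=\frac1{2N}\sum_{(i,j)\in S}(\widehat\varepsilon_i-\widehat\varepsilon_j)^2,\qquad \widehat\sigma^2=\frac1n\sum_{i=1}^n\widehat\varepsilon_i^2 .$$
We will see that $N>0$ with probability tending to one, so the definition for an empty bin is immaterial.

## 3. Consistency of the Semivariogram

The first Result is the theorem of FO.

**Result 1.** *Assume A1–A5. Fix $d>0$, and suppose that the density $f_d$ of $\|\boldsymbol X_1-\boldsymbol X_2\|$ is continuous and positive at $d$. If $D=1$, suppose also that the functions $\gamma_n$ are equicontinuous at $d$. If $t\to0$ and $nt\to\infty$, then*
$$\widehat\gamma(d)=\gamma_n(d)+o_p(1).$$

The conditions on $t$ and on the fourth moments are those of FO, and A4 is one part of their assumption on the correlation. Their bandwidth condition $n|\boldsymbol H|\lambda_{\min}^2(\boldsymbol H)\to\infty$ implies the rate in A3. Indeed, $\lambda_{\min}^2(\boldsymbol H)\le|\boldsymbol H|^{2/D}$, so that $n|\boldsymbol H|\ge n^{2/(D+2)}$ for large $n$. We do not use their assumptions on the derivatives of $m$ and $f_d$, the symmetry and moments of $K$, the eigenvalue ratio of $\boldsymbol H$, or the third moments of the errors.

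Four conditions are explicit here but are not written in the statement of FO.

(a) *Positivity of $f_d(d)$.* The proof in FO divides by a quantity whose limit is proportional to $f_d(d)$. Some such condition is necessary, since the bin is eventually empty when $d$ exceeds the diameter of $\Omega$.

(b) *Boundedness of $f$.* This follows from continuity of $f$ on $\Omega$. The variance expansion used by FO involves point values of $f$, and so tacitly treats it as continuous. We make no claim for unbounded densities.

(c) *The sign of the kernel.* Nonnegativity is what makes (1) a least squares problem. The condition $K(\boldsymbol 0)>0$ holds for the Epanechnikov kernel used by FO. If it is simply dropped, the pilot fit need not exist on a general compact set (Example 1 in the Appendix). These conditions are used only for the pilot fit. For any other kernel, Result 1 remains true if one grants the bound $\max_i\mathrm E\{(\widehat m_i-m(\boldsymbol X_i))^2\mid\mathcal X\}=o_p(1)$, which is the form in which FO need their equation (16). Under A2 we do not assume this bound.

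(d) *Equicontinuity when $D=1$.* This holds if the derivatives of $\gamma_n$ are bounded near $d$ uniformly in $n$, as the Taylor expansion in FO implicitly supposes. If the derivatives are only assumed to exist, the theorem is false for $D=1$ (Example 2). For $D\ge2$, which includes the planar case treated in their proof, no such condition is needed.

We derive Result 1 from a statement in which the lag may also vary with $n$. Define
$$p=\mathrm P\{(1,2)\in S\},\qquad q=\sup_{\boldsymbol x\in\Omega}\mathrm P\{d-t\le\|\boldsymbol x-\boldsymbol X_2\|<d+t\},$$
and let
$$\bar\gamma=\frac1N\sum_{(i,j)\in S}\sigma^2(1-\rho_{ij})$$
be the average of the true semivariogram over the bin.

**Result 2.** *Assume A1–A5, and let $d$ and $t$ be nonrandom sequences with $0<t<d$. If $q=O(p)$ and $n^2p/\log^2n\to\infty$, then*
$$\widehat\gamma(d)=\bar\gamma+o_p(1),\qquad\widehat\sigma^2=\sigma^2+o_p(1).$$

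At a fixed lag, the proof of Result 1 shows that both $\widehat\gamma(d)$ and $\gamma_n(d)$ tend to the sill $\sigma^2$. FO go on to estimate a range parameter through $\ln(\widehat\sigma^2-\widehat\gamma(d))$. Because the argument of this logarithm tends to zero, consistency of that estimator does not follow by continuity, and we do not assert it. Limits that reflect the shape of the correlation function arise at shrinking lags, the regime studied by Liu and Kong (2025). Result 2 covers these as well.

**Corollary.** *Assume A1–A5, with $\rho_n(\boldsymbol u)=\rho(n^{1/D}\|\boldsymbol u\|)$ for a fixed continuous function $\rho$. Let $d=cn^{-1/D}$ and $t=\tau_nn^{-1/D}$, where $c>0$, $\tau_n\to0$ and $n\tau_n/\log^2n\to\infty$. Then*
$$\widehat\gamma(d)=\sigma^2(1-\rho(c))+o_p(1).$$

## 4. Conclusion

Under A1–A5 and the stated conditions on the bin, consistency of the residual semivariogram follows from row sums and leverages. The sampling error is controlled by the largest degree in the bin and the largest row sum of the correlation matrix. The pilot error is controlled by the trace of a projection. Neither bound depends on the shape of the region, and the same proof serves for fixed and for shrinking lags.

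## A. Proofs

We repeatedly use the fact that a nonnegative variable $Z_n$ is $o_p(1)$ if $\mathrm E(Z_n\mid\mathcal X)=o_p(1)$. This follows from $\mathrm P(Z_n>\eta)\le\mathrm E\min\{1,\mathrm E(Z_n\mid\mathcal X)/\eta\}$.

**Lemma 1.** *Let $g_n:\Omega^2\to[0,C]$ be measurable, with $\mathrm E\,g_n(\boldsymbol x,\boldsymbol X_1)\le a_n$ for all $\boldsymbol x\in\Omega$. Then*
$$\max_i\sum_{j=1}^ng_n(\boldsymbol X_i,\boldsymbol X_j)=O_p(na_n+\log n).$$

*Proof of Lemma 1:* By rescaling, take $C=1$. Condition on $\boldsymbol X_i$ and use $e^u\le1+2u$ on $[0,1]$. The exponential of the $i$th sum then has mean at most $e(1+2a_n)^{n-1}\le e^{1+2na_n}$. By Markov's inequality and a union bound, the maximum exceeds $2na_n+2\log n$ with probability at most $e/n$. ■

For $\boldsymbol v\in\mathbb R^n$, put $\|\boldsymbol v\|_i^2=\sum_jK_{ij}v_j^2$. We identify a function with its vector of values at the locations. The leverage of the $i$th location, up to the factor $K(\boldsymbol 0)$, is
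$$L_i=\sup\{\varphi(\boldsymbol X_i)^2:\varphi\text{ affine},\ \|\varphi\|_i\le1\}.$$

**Lemma 2.** *Under A2 and A3, $\sum_iL_i\le C/|\boldsymbol H|$ for every finite configuration of locations in $\Omega$.*

*Proof of Lemma 2:* Choose $\kappa,\eta>0$ such that $K(\boldsymbol u)\ge\kappa$ for $\|\boldsymbol u\|\le\eta$. Partition $\mathbb R^D$ into cubes of diameter $\eta$, and call their images under $\boldsymbol H$ cells. The cells have bounded diameter and volume proportional to $|\boldsymbol H|$, so at most $C/|\boldsymbol H|$ of them meet $\Omega$.

Let $J$ index the locations in one cell, so that $K_{ij}\ge\kappa$ for $i,j\in J$. Let $\boldsymbol P$ be the orthogonal projection of $\mathbb R^J$ onto the affine functions. For $i\in J$ and affine $\varphi$, the Cauchy–Schwarz inequality gives
$$\varphi(\boldsymbol X_i)^2=\Big(\sum_{j\in J}P_{ij}\varphi(\boldsymbol X_j)\Big)^2\le P_{ii}\sum_{j\in J}\varphi(\boldsymbol X_j)^2\le\frac{P_{ii}}\kappa\|\varphi\|_i^2 .$$
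Hence $\sum_{i\in J}L_i\le\mathrm{tr}(\boldsymbol P)/\kappa\le(D+1)/\kappa$. Summing over the cells proves the lemma. ■

*Proof of Result 2:* Let $I_{ij}$ be the indicator of $(i,j)\in S$. Let $N_i=\sum_jI_{ij}$ be the degree of $i$, so that $\sum_iN_i=N$.

*Step 1: the design.* We have $\mathrm EN=n(n-1)p$. Indicators of disjoint pairs are independent, while $\mathrm E(I_{12}I_{13})\le pq$. Therefore $\mathrm{Var}(N)\le2n^2p+4n^3pq=o(n^4p^2)$, and $N/(n^2p)\to1$ in probability.

Lemma 1 gives the three bounds
$$\begin{aligned}
r&=\max_i\sum_j|\rho_{ij}|=O_p(\log n),\\
\Delta&=\max_iN_i=O_p(np+\log n),\\
B&=\max_i\sum_jK_{ij}\{m(\boldsymbol X_j)-m(\boldsymbol X_i)\}^2=o_p(n|\boldsymbol H|).
\end{aligned}$$
For the first, $a_n=C/n$ by A1 and A4. For the second, $a_n=q=O(p)$. For the third, let $\omega$ be the modulus of continuity of $m$ on $\Omega$, and take
$$a_n=C|\boldsymbol H|\int K(\boldsymbol u)\,\omega(\|\boldsymbol{Hu}\|)^2\,d\boldsymbol u.$$
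This is $o(|\boldsymbol H|)$ by dominated convergence, and $\log n=o(n|\boldsymbol H|)$ by A3.

*Step 2: the errors.* Let $\widetilde\gamma$ be the semivariogram computed from the $\varepsilon_i$ in place of the $\widehat\varepsilon_i$. Its conditional mean is $\bar\gamma$. By A5 and multilinearity,
$$\begin{aligned}
\mathrm{Cov}\{(\varepsilon_i-\varepsilon_j)^2,(\varepsilon_k-\varepsilon_l)^2\mid\mathcal X\}&=2\sigma^4(\rho_{ik}-\rho_{il}-\rho_{jk}+\rho_{jl})^2\\
&\le8\sigma^4(|\rho_{ik}|+|\rho_{il}|+|\rho_{jk}|+|\rho_{jl}|).
\end{aligned}$$
Sum this over $(i,j)$ and $(k,l)$ in $S$. Since $S$ is symmetric, the four terms have equal sums, and
$$\mathrm{Var}(\widetilde\gamma\mid\mathcal X)\le\frac{8\sigma^4}{N^2}\sum_{i,k}N_iN_k|\rho_{ik}|\le\frac{8\sigma^4r\Delta}N=O_p\Big(\frac{\log n}n+\frac{\log^2n}{n^2p}\Big).$$
Thus $\widetilde\gamma=\bar\gamma+o_p(1)$.

*Step 3: the pilot fit.* Put $\delta_i=\widehat m_i-m(\boldsymbol X_i)$, so that $\widehat\varepsilon_i=\varepsilon_i-\delta_i$. By the triangle inequality in $\mathbb R^S$,
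$$\Big(\sqrt{\widehat\gamma(d)}-\sqrt{\widetilde\gamma}\Big)^2\le\frac1{2N}\sum_{(i,j)\in S}(\delta_i-\delta_j)^2\le\frac2N\sum_iN_i\delta_i^2. \tag{2}$$
Since $0\le\bar\gamma\le2\sigma^2$, it suffices to show that the right side is $o_p(1)$. This is immediate if the bound in comment (c) of Section 3 is granted. We now prove it from A1–A4.

Write $\widehat m_i=\boldsymbol s_i^T\boldsymbol Y$. The fit (1) is an orthogonal projection for $\|\cdot\|_i$, so it does not increase that seminorm. By the definition of $L_i$,
$$(\boldsymbol s_i^T\boldsymbol v)^2\le L_i\|\boldsymbol v\|_i^2\qquad\text{for all }\boldsymbol v\in\mathbb R^n. \tag{3}$$
The fit reproduces constants, so (3) with $v_j=m(\boldsymbol X_j)-m(\boldsymbol X_i)$ bounds the squared bias by $L_iB$. With $\boldsymbol v=\boldsymbol s_i$, (3) gives $\|\boldsymbol s_i\|^2\le L_i\sup K$. The largest eigenvalue of the matrix $(\rho_{jk})$ is at most $r$, so the variance is at most $\sigma^2rL_i\sup K$. Hence
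$$\mathrm E(\delta_i^2\mid\mathcal X)\le ML_i,\qquad M=B+\sigma^2r\sup K=o_p(n|\boldsymbol H|). \tag{4}$$

Let $L_1'$ be the value of $L_1$ when $\boldsymbol X_2$ is deleted from the design. Deletion can only decrease $\|\cdot\|_1$, so $L_1\le L_1'$. Lemma 2 and the exchangeability of the remaining $n-1$ locations give $\mathrm EL_1'\le C/\{(n-1)|\boldsymbol H|\}$. Since $L_1'$ does not involve $\boldsymbol X_2$, integrating over $\boldsymbol X_2$ first yields
$$\mathrm E\sum_iN_iL_i=n(n-1)\,\mathrm E(I_{12}L_1)\le n(n-1)\,q\,\mathrm EL_1'\le\frac{Cnq}{|\boldsymbol H|}.$$
By (4), the conditional mean of the right side of (2) is therefore at most
$$\frac{2M}N\sum_iN_iL_i=o_p(n|\boldsymbol H|)\;O_p\Big(\frac1{n^2p}\Big)\;O_p\Big(\frac{nq}{|\boldsymbol H|}\Big)=o_p(1).$$
This proves the first assertion.

For the second, $n^{-1}\sum_i\varepsilon_i^2$ has conditional mean $\sigma^2$ and conditional variance at most $2\sigma^4r/n$. By (4) and Lemma 2, $n^{-1}\sum_i\delta_i^2$ has conditional mean at most $CM/(n|\boldsymbol H|)=o_p(1)$. The triangle inequality completes the proof. ■

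*Proof of Result 1:* Here $p\sim2tf_d(d)$. Also $q\le Ct$, because $f$ is bounded and a shell of radius $d$ and width $2t$ has volume $O(t)$. Result 2 therefore applies. By A1 and A4, $\mathrm E\sum_{i\ne j}|\rho_{ij}|\le Cn$, so that
$$|\bar\gamma-\sigma^2|\le\frac{\sigma^2}N\sum_{i\ne j}|\rho_{ij}|=O_p\Big(\frac1{nt}\Big).$$
Thus $\widehat\gamma(d)\to\sigma^2$ in probability, and it remains to show that $\rho_n(d)\to0$.

Suppose first that the $\gamma_n$ are equicontinuous at $d$. If $|\rho_n(d)|\ge\eta>0$ along a subsequence, then $|\rho_n|\ge\eta/2$ on a fixed shell along that subsequence. This contradicts A4.

Now let $D\ge2$, with no equicontinuity assumed. Let $\boldsymbol U$ and $\boldsymbol V$ be independent and uniform on the sphere of radius $d$ about the origin. Consider a random field with covariance function $\rho_n$. Its mean-square average over this sphere has variance $\mathrm E\rho_n(\boldsymbol U-\boldsymbol V)$, and has covariance $\rho_n(d)$ with the value of the field at the origin. By the Cauchy–Schwarz inequality,
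$$\rho_n(d)^2\le\mathrm E\rho_n(\boldsymbol U-\boldsymbol V).$$
The vector $\boldsymbol U-\boldsymbol V$ is rotation invariant, and its length has a density because $D\ge2$. It therefore has a density $w$ on $\mathbb R^D$. For every $A>0$, the right side above is at most $A\int|\rho_n|+\int_{\{w>A\}}w$. Let $n\to\infty$ and then $A\to\infty$. ■

*Proof of the Corollary:* The shell defining the bin has volume $v_n$ of exact order $\tau_n/n$, and $q\le Cv_n$. Since $f$ is square integrable, the density of $\boldsymbol X_1-\boldsymbol X_2$ is continuous and equals $\int f^2>0$ at the origin. Hence $p\sim v_n\int f^2$, and Result 2 applies. On the bin, $\rho_{ij}\to\rho(c)$ uniformly, by continuity of $\rho$. ■

The two examples below support comments (c) and (d) of Section 3. They are not used in the proofs.

*Example 1.* Let $\Omega\subset\mathbb R^2$ consist of the origin and the closed discs with centers $(2^{-k},0)$ and radii $8^{-k}$, $k\ge3$, and let $f$ be uniform. Let $K$ be a radial Lipschitz density supported on $1\le\|\boldsymbol u\|\le2$. Take $\boldsymbol H=4^{-k}\boldsymbol I$ for $1000^k\le n<1000^{k+1}$. The assumptions of FO on the design, the kernel and the bandwidth all hold. With probability tending to one, the $k$th disc contains an observation. Its diameter is less than $4^{-k}$, and its distance from the other discs exceeds $2\cdot4^{-k}$. All the weights in (1) vanish at such an observation, so the pilot fit is undefined there.

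*Example 2.* Let $D=1$ and $d=1/2$, let $f$ be uniform on $[0,1]$, and let the errors be Gaussian. Let $\psi$ be a smooth correlation function with compact support, and for large $n$ put
$$\rho_n(u)=\psi(n^2u)+\tfrac12\psi(n^2(u-d))+\tfrac12\psi(n^2(u+d)).$$
The Fourier transform of $\rho_n$ at $\xi$ is that of $\psi(n^2\,\cdot)$ multiplied by $1+\cos(d\xi)\ge0$, so $\rho_n$ is a smooth correlation function. Since $n\int|\rho_n|\to0$, it satisfies all the conditions imposed by FO. Take the trend, kernel, bandwidth and tolerance to satisfy both their assumptions and ours. The first paragraph of the proof of Result 1 gives $\widehat\gamma(d)\to\sigma^2$ in probability, whereas $\gamma_n(d)=\sigma^2/2$.

## References

Devroye, L. P. and Wagner, T. J. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Annals of Statistics* **8**, 231–239.

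Forster, J. and Warmuth, M. K. (2002). Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences* **64**, 76–102.

Francisco-Fernández, M. and Opsomer, J. D. (2003). Smoothing parameter selection methods for nonparametric regression with spatially correlated errors. Manuscript dated October 14, 2003, to which our numbering refers. A version appeared in *Canadian Journal of Statistics* **33** (2005), 279–295.

García-Soidán, P. H., Febrero-Bande, M. and González-Manteiga, W. (2004). Nonparametric kernel estimation of an isotropic variogram. *Journal of Statistical Planning and Inference* **121**, 65–92.

Hall, P., Fisher, N. I. and Hoffmann, B. (1994). On the nonparametric estimation of covariance functions. *Annals of Statistics* **22**, 2115–2134.

Hoaglin, D. C. and Welsch, R. E. (1978). The hat matrix in regression and ANOVA. *The American Statistician* **32**, 17–22.

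Liu, S. and Kong, X. (2025). Nonparametric regression and error covariance function estimation: beyond short-range dependence. arXiv:2504.19071.

Liu, X. (2001). *Kernel smoothing for spatially correlated data*. PhD thesis, Department of Statistics, Iowa State University.

Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. *Annals of Mathematics* **39**, 811–841.

Spiegelman, C. and Sacks, J. (1980). Consistent window estimation in nonparametric regression. *Annals of Statistics* **8**, 240–246.
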